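# One Spare Sample or Two: Worst-Case Ambiguity in Unlabeled Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** For almost all $m\times n$ matrices $A$, an unknown permutation of $Ax$ determines every $x$ when $m\ge 2n$. Dokmanić extended this result of Unnikrishnan, Haghighatshoar and Vetterli beyond permutations, and gave a converse that exhibits two indistinguishable signals when $n<m<2n$. We ask how many there can be. Let $L(A)$ be the largest number of signals that give the same noiseless unlabeled measurements. We prove that for almost all real or complex $A$, $\log L(A)=\frac12 n\log n+O(n)$ when $m=n+1$, and $\log L(A)=\Theta(n/(m-n))$ throughout the range $n+2\le m\le 2n-2$. One spare sample thus leaves factorial ambiguity, and a second makes it exponential. The lower bounds hold for every $A$, so no design of the measurements improves these orders. For almost all $A$, the drop from factorial to exponential persists when the samples come from an unknown subset of arbitrarily many rows.

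## I. Introduction

Picture $m$ sensors that observe a field with $n$ degrees of freedom and report in packets too short to carry an address [3]. The receiver gets all the readings but cannot tell who sent which. Doubling the number of sensors would make up for the missing addresses. What do we get if we can only afford one spare sensor, or two, or a hundred?

The receiver faces the unlabeled sampling problem
$$y=\Pi Ax, \tag{ULS}$$
where $A\in\mathbb C^{m\times n}$ is known, while $x\in\mathbb C^n$ and the permutation matrix $\Pi$ are not. We measure its worst-case ambiguity by
$$L(A)=\sup_{y\in\mathbb C^m}\#\{x\in\mathbb C^n:\ y=\Pi Ax\text{ for some permutation }\Pi\}.$$
All logarithms are to base two. Thus $\lceil\log L(A)\rceil$ is the number of bits of side information about $x$ needed to make recovery always possible. Sending the whole permutation would cost $\log m!$ bits.

Unnikrishnan, Haghighatshoar and Vetterli [2] showed that $L(A)=1$ for almost all $A$ when $m\ge 2n$. Dokmanić [1] gave a geometric proof that applies to more general transformations, and Tsakiris and Peng [4], [5] developed a theory that includes non-invertible ones. For $n<m<2n$, the converses in [1], [2] give $L(A)\ge2$.

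In the other direction, Tsakiris et al. [6] showed that for generic $A$ the first $n$ power sums of $y$ leave at most $n!$ candidates, so that $L(A)\le n!$. If the signal is generic too, then $m=n+1$ already gives uniqueness [6], and $n+1$ power sums suffice [7]. Our question concerns all signals, as in [1], [2].

Two other counting problems are close to ours. Huang, McKinnon and Satriano [8] ask how many permutations of a vector can lie on a hyperplane chosen to contain as many as possible. Our case $m=n+1$ asks how many can be placed on a prescribed hyperplane. In list recovery, each coordinate of a codeword is confined to its own set of $\ell$ symbols. For random linear codes over large fields, with constant $\ell$, rate $R$ and gap to capacity $\varepsilon$, the number of candidates lies between $\ell^{\Omega(R/\varepsilon)}$ [10], [11] and $(\ell/(R+\varepsilon))^{O(1+R/\varepsilon)}$ [9]. Our parameters $\ell=m$ and $\varepsilon=(m-n)/m$ are outside that regime. Substituting them formally gives $n^{O(n/(m-n))}$, which does not distinguish one spare sample from two.

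We show that these two cases are very different. Write $c=m-n$. For almost all $A$,
$$\sqrt{n!/6^n}\ \le\ L(A)\ \le\ 2^{7n}(n+1)^{(n+1)/2}\qquad\text{if }c=1, \tag{1}$$
$$2^{\lfloor n/(c+2)\rfloor}\ \le\ L(A)\ \le\ 2^{7(m-1)/\lfloor c/2\rfloor}\qquad\text{if }c\ge2, \tag{2}$$
and both lower bounds hold for every $A$. With one spare sensor, we still need asymptotically half as many bits as the full permutation would take. With two generic spare sensors, a bounded number of bits per sensor is enough.

The reason for the factorial is easy to see. Suppose that $c=1$, that $m=2g$ is even, and that the range of $A$ is the hyperplane $\sum_jq_ju_j=0$ with distinct $q_j$. Match the first $g$ positions with the last $g$ in any way. If $j\le g$ is matched with $j'$, put $u_j=q_{j'}$ and $u_{j'}=-q_j$. Each pair contributes zero to the sum, and all $g!$ matchings give rearrangements of the same vector.

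The main work is to show that a second generic equation rules out every construction of this size. We prove that two generic linear equations have only $2^{O(M)}$ solutions with entries in any set of $M$ numbers, however many unknowns there are. The set may depend on the equations.

To do so, we replace numbers by polynomials, as in work on sums of transcendental dilates [12], and reveal a solution coefficient by coefficient. With one equation, two coefficients can cancel each other. With two equations it takes three, and an entropy argument shows that such triples are scarce. We treat only noiseless data and do not address how to compute the candidates.

## II. Main Result

We call $A$ *generic* if its entries are algebraically independent over $\mathbb Q$. The remaining matrices lie in countably many zero sets of nonzero polynomials. Hence almost all matrices are generic, in both $\mathbb R^{m\times n}$ and $\mathbb C^{m\times n}$. We write $\mathcal R$ and $\mathcal N$ for range and nullspace.

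We use Shearer's inequality [13] for the Shannon entropy $\mathsf H$ in the following form. Let $\theta$ be a random vector with finitely many values, and let $U$ be an independent random set of coordinates that contains each coordinate with probability at least $\rho$. Then
$$\mathbb E_U\,\mathsf H(\theta|_U)\ge\rho\,\mathsf H(\theta). \tag{3}$$

The key lemma is about lattice points. Let $I$ be a finite set and let $e_i$, $i\in I$, be the unit vectors of $\mathbb Z^I$. A *weight* is a finitely supported function $\kappa:\mathbb Z^I\to\{0,1,2,\dots\}$, and $\kappa(\Gamma)$ denotes its sum over a set $\Gamma$. Given a weight, define
$$\Gamma_i=\{\theta-e_i:\ \theta\in\mathbb Z^I,\ \ \kappa(\theta-e_{i'})\ge\kappa(\theta-e_i)\text{ for at least two }i'\ne i\}. \tag{4}$$
Among any three indices, one that minimizes $\kappa(\theta-e_i)$ meets this condition. Therefore
$$\text{for every }\theta,\text{ we have }\theta-e_i\in\Gamma_i\text{ for all but at most two }i. \tag{5}$$

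**Lemma 1.** *Every weight satisfies*
$$\sum_{i\in I}\log\bigl(1+\kappa(\Gamma_i)\bigr)\le 7\,\kappa(\mathbb Z^I).$$

*Proof.* We first prove a version for sets. Let $\Lambda\subset\mathbb Z^I$ be finite and nonempty. Let $\Theta_i$ consist of those $\theta$ for which $\theta-e_i\in\Lambda$ and $\theta-e_{i'}\in\Lambda$ for at least two $i'\ne i$. Put $d_i(\Lambda)=|\Theta_i|$. We claim that
$$\sum_{i\in I}\log\bigl(1+d_i(\Lambda)\bigr)\le7|\Lambda|. \tag{6}$$

As in the study of traces of set systems [14], we track how the projection of $\Lambda$ grows when a coordinate is added. Give the indices independent times $\tau_i$, uniform on $[0,1]$, and let $U_i=\{i':\tau_{i'}\le\tau_i\}$. Write $\Lambda|_U$ for the projection of $\Lambda$ to the coordinates in $U$, and put
$$N_i=\bigl|\Lambda|_{U_i}\bigr|-\bigl|\Lambda|_{U_i\setminus\{i\}}\bigr|\ \ge 0.$$
These differences telescope, so $\sum_iN_i=|\Lambda|-1$ almost surely.

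Fix $i$ with $d=d_i(\Lambda)\ge1$. For each $\theta\in\Theta_i$, fix two indices $i'\neq i$ with $\theta-e_{i'}\in\Lambda$ and call them its *partners*. Say that $\theta$ is *exposed* if at least one of its partners lies outside $U_i$.

If $\theta$ is exposed, then both $\theta|_{U_i}$ and $(\theta-e_i)|_{U_i}$ belong to $\Lambda|_{U_i}$. They are adjacent points on a line in direction $e_i$. A line containing $k\geq 1$ points of $\Lambda|_{U_i}$ contains at most $k-1$ adjacent pairs, and $N_i$ is the sum of $k-1$ over these lines. Consequently,
$$\#\{\theta|_{U_i}:\ \theta\in\Theta_i\text{ is exposed}\}\le N_i. \tag{7}$$
A given $\theta$ is exposed unless $i$ comes after both partners. It follows that $\nu:=\mathbb EN_i\ge2/3$.

Now draw $\theta$ uniformly from $\Theta_i$, independently of the times. For fixed times, let $Y=\theta|_{U_i}$ if $\theta$ is exposed, and let $Y$ be an extra symbol otherwise. By (7), $Y$ takes at most $1+N_i$ values, so
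$$\mathsf H(\theta|_{U_i})\le \mathsf H(Y)+\mathsf H(\theta|_{U_i}\mid Y)\le\log(1+N_i)+\mathbb P_\theta(\theta\text{ is not exposed})\log d .$$
Condition on $\tau_i=\rho$ and average over the other times. By (3), the average of the left side is at least $\rho\log d$. Each $\theta$ fails to be exposed with probability $\rho^2$. Hence
$$\mathbb E[\log(1+N_i)\mid\tau_i=\rho]\ge(\rho-\rho^2)\log d.$$
Integrating over $\rho$ and applying Jensen's inequality gives $\log(1+\nu)\ge\frac16\log d$. Therefore
$$1+d\le1+(1+\nu)^6\le2^{7\nu}.$$
The last inequality holds at $\nu=2/3$, since $1+(5/3)^6<23<2^{14/3}$. It persists for larger $\nu$, since the logarithmic derivative of $1+(1+\nu)^6$ is at most $18/5<7\ln2$ there. We have shown that $\log(1+d_i(\Lambda))\le7\,\mathbb EN_i$, which also holds when $d_i(\Lambda)=0$. Summing over $i$ proves (6).

For a weight $\kappa$, consider the nonempty level sets $\Lambda_s=\{\kappa\ge s\}$, $s=1,2,\dots$. If $\theta-e_i\in\Gamma_i$ has weight $w$, then $\theta$ is counted in each of $d_i(\Lambda_1),\dots,d_i(\Lambda_w)$. Thus
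$$1+\kappa(\Gamma_i)\le1+\sum_sd_i(\Lambda_s)\le\prod_s\bigl(1+d_i(\Lambda_s)\bigr).$$
The lemma follows from (6) and $\sum_s|\Lambda_s|=\kappa(\mathbb Z^I)$. ∎

Two partners are essential. If one were enough in the definition of $d_i$, the set $\Lambda=\{e_i:i\in I\}$ would make the left side of (6) equal to $|\Lambda|\log|\Lambda|$. This is the matching example of the introduction, written in terms of exponents.

We next attach a weight to a set of polynomials. Let $K$ be a field, and let $p[\gamma]$ denote the coefficient of $z^\gamma$ in $p\in K[z_i:i\in I]$. It is zero if $\gamma$ has a negative entry. Order $\mathbb Z^I$ lexicographically, and note that this order is invariant under translation. For a finite nonempty set $E$ of polynomials, put
$$\kappa_E(\gamma)=\#\{(p[\delta])_{\delta\le\gamma}:p\in E\}-\#\{(p[\delta])_{\delta<\gamma}:p\in E\}.$$
This counts the new classes that appear in $E$ when we read the coefficient at $\gamma$. By telescoping,
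$$\kappa_E(\mathbb Z^I)=|E|-1. \tag{8}$$

**Lemma 2.** *Let $E\subset K[z_i:i\in I]$ be finite and nonempty, and define $\Gamma_i$ by (4) with $\kappa=\kappa_E$. Let $J\subseteq I$ with $|J|\ge2$, and let $\alpha_j\in K$, $j\in J$, be distinct. Then the system*
$$\sum_{j\in J}z_ju_j=0,\qquad\sum_{j\in J}\alpha_jz_ju_j=0 \tag{9}$$
*has at most $\prod_{j\in J}(1+\kappa_E(\Gamma_j))$ solutions $u\in E^J$. The first equation alone has at most $|E|^{|J|/2}\prod_{j\in J}(1+\kappa_E(\Gamma_j))$ solutions in $E^J$.*

*Proof.* Put $s=0$ if both equations are imposed and $s=1/2$ if only the first is. Keep the sets $\Gamma_j$ fixed, and for nonempty $E'\subseteq E$ let $\Phi_j(E')=1+\kappa_{E'}(\Gamma_j)$. We show that for all nonempty $E_j\subseteq E$, the number of solutions in $\prod_{j\in J}E_j$ is at most
$$\prod_{j\in J}|E_j|^s\,\Phi_j(E_j). \tag{10}$$
We use induction on $\sum_j|E_j|$. If all $E_j$ are singletons, the bound equals one and holds.

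Otherwise, let $\theta$ be the smallest vector such that, for some $j$, the coefficient $p[\theta-e_j]$ is not constant over $p\in E_j$. By translation invariance, for every $j$ the members of $E_j$ agree at all exponents below $\theta-e_j$. Partition each $E_j$ into its nonempty parts
$$E_j^a=\{p\in E_j:\ p[\theta-e_j]=a\}.$$

Below $\theta-e_j$, the weights of $E_j$ and of all its parts vanish. At $\theta-e_j$, the parts have weight zero, while $E_j$ has weight equal to the number of parts minus one. Above $\theta-e_j$, we have $\kappa_{E_j}=\sum_a\kappa_{E_j^a}$. It follows that
$$\Phi_j(E_j^a)\le\Phi_j(E_j)\quad\text{for all }j,a, \tag{11}$$
$$\sum_a\Phi_j(E_j^a)=\Phi_j(E_j)\quad\text{if }\theta-e_j\in\Gamma_j. \tag{12}$$
By (5), we can choose distinct $j_1,j_2\in J$ so that (12) applies to every other $j\in J$.

Suppose that $\prod_jE_j^{a_j}$ contains a solution. Comparing coefficients of $z^\theta$ in (9) gives $\sum_ja_j=0$ and, if the second equation is imposed, $\sum_j\alpha_ja_j=0$. Fix $a_j$ for all $j\notin\{j_1,j_2\}$, and consider the pairs $(a,a')=(a_{j_1},a_{j_2})$ that satisfy these constraints.

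- With two equations there is at most one such pair, because $\alpha_{j_1}\ne\alpha_{j_2}$.
- With one equation, each of $a,a'$ determines the other. The Cauchy–Schwarz inequality then gives $\sum_{(a,a')}|E_{j_1}^a|^{1/2}|E_{j_2}^{a'}|^{1/2}\le|E_{j_1}|^{1/2}|E_{j_2}|^{1/2}$.

At least one $E_j$ has been split, so the induction hypothesis applies to every product of parts. Together with (11), it bounds the number of solutions with the fixed values $a_j$ by
$$\Bigl(\prod_{j\in J}|E_j|^s\Bigr)\,\Phi_{j_1}(E_{j_1})\,\Phi_{j_2}(E_{j_2})\prod_{j\ne j_1,j_2}\Phi_j(E_j^{a_j}).$$
Summing over these values and using (12) gives (10). Finally, take $E_j=E$ for all $j$. ∎

Each pair of equations in (9) uses only its own variables, while Lemma 1 bounds a sum over all variables. This lets us gain from every additional pair.

**Theorem 3.** *Let $K$ be a subfield of $\mathbb C$, and let $h\ge1$ and $m\ge2$. Let $z_{bj}\in\mathbb C$, for $1\le b\le h$ and $1\le j\le m$, be algebraically independent over $K$. For each $b$, let $\alpha_{b1},\dots,\alpha_{bm}\in K$ be distinct. Then for every set $E\subset\mathbb C$ of $M\geq 1$ numbers:*

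1. *The $2h$ equations $\sum_jz_{bj}u_j=\sum_j\alpha_{bj}z_{bj}u_j=0$, $1\le b\le h$, have at most $2^{7(M-1)/h}$ common solutions in $E^m$.*
2. *The single equation $\sum_jz_{1j}u_j=0$ has at most $2^{7(M-1)}M^{m/2}$ solutions in $E^m$.*

*Proof.* Let $F$ be the field generated over $K$ by the $z_{bj}$. Since $F$ is infinite, there is an $F$-linear map $\varphi:\operatorname{span}_FE\to F$ that is nonzero on the finitely many differences of distinct elements of $E$. Multiplying $\varphi$ by a common denominator, we may assume that $\varphi(E)$ lies in $K[z_{bj}]$, which is a polynomial ring by algebraic independence.

Our equations have coefficients in $F$. Applied entrywise, $\varphi$ therefore maps solutions in $E^m$ injectively to solutions in $\varphi(E)^m$. So we may assume that $E$ itself consists of polynomials.

Take $I=\{1,\dots,h\}\times\{1,\dots,m\}$, and let $N$ be the number of solutions in part 1. For each $b$, Lemma 2 with $J=\{b\}\times\{1,\dots,m\}$ gives $N\le\prod_j(1+\kappa_E(\Gamma_{(b,j)}))$. Multiplying these $h$ inequalities and using Lemma 1 and (8), we get
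$$N^h\le\prod_{i\in I}\bigl(1+\kappa_E(\Gamma_i)\bigr)\le2^{7(M-1)}.$$
Part 2 follows in the same way from the one-equation bound of Lemma 2, using only $b=1$. ∎

Before applying this to (ULS), we give two converses. Neither makes any assumption on $A$, and both produce real signals when $A$ is real. If $\operatorname{rank}A<n$ then $L(A)=\infty$, so in the proofs we assume rank $n$. It is then enough to find many vectors in $\mathcal R(A)$ that are rearrangements of one another.

**Proposition 4 (Converse for one spare sample).** *Every $A\in\mathbb C^{(n+1)\times n}$ satisfies $L(A)\ge\sqrt{n!/6^n}$.*

*Proof.* Write $\mathcal R(A)=\{u:\sum_jq_ju_j=0\}$, and reorder the coordinates so that $q_{n+1}\ne0$. The matching example needs to be adapted because the $q_j$ may repeat.

Arrange the indices $1,\dots,n$ in a left-justified array, with one row for each distinct value among $q_1,\dots,q_n$ and with row lengths $\lambda_1\ge\lambda_2\ge\cdots$. Let $v_a$ be the value of row $a$. Column $i$ consists of cells $(1,i),\dots,(h_i,i)$, and we put $g_i=\lfloor h_i/2\rfloor$. Choose real numbers $t_i$ so far apart that the sets $E_i=t_i+\{0,\pm v_1,\pm v_2,\dots\}$ are pairwise disjoint.

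For each column, choose a bijection $\sigma_i:\{1,\dots,g_i\}\to\{g_i+1,\dots,2g_i\}$ and set
$$u_{(a,i)}=t_i+v_{\sigma_i(a)},\qquad u_{(\sigma_i(a),i)}=t_i-v_a\qquad(1\le a\le g_i).$$
If $h_i$ is odd, put $t_i$ in the remaining cell. The multiset of entries in the column does not depend on $\sigma_i$. Neither does its contribution to $\sum_jq_ju_j$, which is $t_i(v_1+\dots+v_{h_i})$.

Next, permute the entries within each row arbitrarily. This preserves $\sum_{j\le n}q_ju_j$. Hence one value of $u_{n+1}$ completes all the resulting arrays to vectors in $\mathcal R(A)$, and these vectors are rearrangements of one another.

They are also distinct. Row $a$ contains exactly one entry from each of $E_1,\dots,E_{\lambda_a}$, which reveals its permutation. Once the rows are restored, the entries reveal each $\sigma_i$, because the $v_a$ are distinct. Therefore
$$L(A)\ge\prod_a\lambda_a!\,\prod_ig_i!.$$
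The multinomial theorem gives $h_i!\le3^{h_i}(g_i!)^2$, so
$$L(A)^2\ge3^{-n}\prod_a(\lambda_a!)^2\prod_ih_i!=3^{-n}\prod_{\text{cells }(a,i)}a\,i^2.$$
For $\xi>0$, at most $\sum_{i\geq1}\xi/i^2<2\xi$ cells satisfy $ai^2\le\xi$. The $\ell$th smallest of the $n$ factors $ai^2$ thus exceeds $\ell/2$, and their product is at least $n!/2^n$. ∎

The second converse combines the cyclic shift used in [1] with sums of vectors on disjoint blocks, a device from lower bounds for list recovery [10], [11].

**Proposition 5 (General converse).** *For $c\ge1$, every $A\in\mathbb C^{(n+c)\times n}$ satisfies $L(A)\ge2^{\lfloor n/(c+2)\rfloor}$.*

*Proof.* Write $\mathcal R(A)=\mathcal N(Q)$ with $Q$ of size $c\times m$, and reorder the coordinates so that the last $c$ columns of $Q$ are independent. Among the first $n$ coordinates, choose $r=\lfloor n/(c+2)\rfloor$ disjoint blocks of size $c+2$.

Each block supports a nonzero vector $w$ with $Qw=0$ and $\sum_jw_j=0$, since these are only $c+1$ equations. Number the positions of the block $1,\dots,c+2$, and define $u$ on the block by $u_j=w_1+\dots+w_{j-1}$. Adding $w$ to $u$ then shifts the entries of this block cyclically.

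Do this in every block, set the rest of the first $n$ entries of $u$ to zero, and choose the last $c$ entries so that $Qu=0$. Adding to $u$ any subset of the $r$ vectors $w$ gives $2^r$ distinct rearrangements of $u$ in $\mathcal R(A)$. ∎

We now put the pieces together.

**Corollary 6.** *Let $c=m-n\ge1$. Every generic $A\in\mathbb C^{m\times n}$ satisfies (1) if $c=1$ and (2) if $c\ge2$. In particular, for almost all real or complex $A$,*
$$\log L(A)=\tfrac12n\log n+O(n)\qquad\text{if }c=1,$$
$$\frac{n}{4c}\le\log L(A)\le\frac{42\,n}{c}\qquad\text{if }2\le c\le n-2.$$
*The lower bounds hold for every $A$.*

*Proof.* The lower bounds in (1) and (2) are Propositions 4 and 5.

For the upper bounds, we first describe $\mathcal R(A)$ by generic equations. Let $A_1$ consist of the first $n$ rows of $A$ and $A_2$ of the others, and put $P=A_2A_1^{-1}$. The $mn$ entries of $A_1$ and $P$ generate the same field as the entries of $A$, so they are algebraically independent. Choose $G\in\mathbb C^{c\times c}$ with entries algebraically independent over this field, and let
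$$Q=[\,-GP\ \mid\ G\,].$$
Then $\mathcal N(Q)=\mathcal R(A)$. The $cm$ entries of $Q$ generate the same field as the entries of $G$ and $P$, so $Q$ is generic.

Given $y$, let $E$ be the set of its entries, so that $|E|\le m$. The map $x\mapsto Ax$ sends the solutions of (ULS) injectively into $\mathcal N(Q)\cap E^m$.

If $c=1$, apply part 2 of Theorem 3 with $K=\mathbb Q$ and $z_{1j}=Q_{1j}$. If $c\ge2$, put $h=\lfloor c/2\rfloor$ and
$$z_{bj}=Q_{2b-1,j},\qquad\alpha_{bj}=Q_{2b,j}/Q_{2b-1,j}\qquad(1\le b\le h).$$
These $2hm$ numbers generate the same field as the first $2h$ rows of $Q$, so they are algebraically independent. Part 1 of Theorem 3 applies with $K$ generated by the $\alpha_{bj}$. This proves (1) and (2).

The estimate for $c=1$ follows from Stirling's formula. For $2\le c\le n-2$, use $\lfloor n/(c+2)\rfloor\ge n/(4c)$, $\lfloor c/2\rfloor\ge c/3$ and $m<2n$. ∎

Thus, for almost all $A$ with $n<m\le 2n-2$, the worst-case ambiguity is $2^{o(n)}$ exactly when $m-n\to\infty$, however slowly.

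## III. Extension to Row Selection and Other Transformations

The model of [2] also allows samples to be lost. We then observe $y=R\Pi Ax\in\mathbb C^k$, where $R$ keeps the first $k$ coordinates. Let $L_k(A)$ be the largest number of signals consistent with one such $y$. There are $\binom mk$ possible sets of observed rows, yet for generic $A$ we can bound $L_k(A)$ independently of $m$.

**Theorem 7.** *Let $A\in\mathbb C^{m\times n}$ be generic and let $n<k\le m$. If $k=n+1$, then*
$$\sqrt{n!/6^n}\le L_k(A)\le2^{9n+2}(n+1)^{(n+1)/2}.$$
*If $k\ge n+2$, then $L_k(A)\le2^{9n+11}$.*

*Proof.* The lower bound is Proposition 4 applied to any $n+1$ rows of $A$.

For the upper bounds, note that any $n$ rows of $A$ are independent. So $y=0$ forces $x=0$, and we may assume $y\ne0$. Let $\mathcal S$ be the family of $k$-element sets $S$ of row indices such that $A_Sx$ is a rearrangement of $y$ for some $x$. We show that $|\mathcal S|\le4^k$.

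Call a sequence of sets $S_1,\dots,S_t$ *growing* if each $S_\ell$ contains an index $i_\ell$ that lies in none of the earlier sets. Take a growing sequence in $\mathcal S$, with corresponding signals $x_\ell\ne0$. Since $k>n$, the vector $x_\ell$ is a rational function of $y$ and the rows indexed by $S_\ell\setminus\{i_\ell\}$.

Choose a nonzero coordinate of $x_\ell$, and let $\xi_\ell$ be the corresponding entry of row $i_\ell$. The equation for that row expresses $\xi_\ell$ rationally in terms of $y$ and the other entries of $A_{S_\ell}$. These entries include none of $\xi_{\ell+1},\dots,\xi_t$. By induction on $\ell$, all of $\xi_1,\dots,\xi_t$ lie in the field generated by $y$ and the other $mn-t$ entries of $A$. Comparing transcendence degrees gives $mn\le k+mn-t$, that is, $t\le k$.

We now use a standard recursion for set systems (compare [15]): a family of sets of size at most $a$ with no growing sequence longer than $t$ has at most $2^{a+t}$ members. This is clear if the family has no nonempty member. Otherwise $a,t\ge1$, and we pick an element $v$ of some member.

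- The members containing $v$, with $v$ deleted, satisfy the hypothesis with parameters $(a-1,t)$.
- The members avoiding $v$ satisfy it with $(a,t-1)$, since a member containing $v$ extends any growing sequence of them.

Induction on $a+t$ proves the bound, and so $|\mathcal S|\le4^k$.

Every $A_S$ is generic, and $L_k(A)\le4^k\max_{|S|=k}L(A_S)$. Corollary 6 now gives the upper bounds for $k=n+1$ and $k=n+2$. For larger $k$, discard all but $n+2$ entries of $y$. ∎

Theorem 3 also covers two models with sensor gains.

*Unknown gains.* Suppose that each reading is multiplied, before shuffling, by an unknown gain from a known set of $g$ nonzero numbers. Unknown signs are the case $g=2$. The entries of $Ax$ then lie in a known set of at most $gm$ numbers. For generic $A$ and $c\ge2$, the proof of Corollary 6 bounds the number of candidates by $2^{7gm/\lfloor c/2\rfloor}$.

*Known generic gains.* Let $B$ be an $(n+2)\times n$ matrix in which any $n$ rows are independent, such as a Vandermonde matrix with distinct nodes. Then $L(DB)\le2^{7(n+1)}$ for almost all diagonal $D$.

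To see this, let $K$ be the field generated by the entries of $B$, and write $\mathcal R(B)=\mathcal N(W)$ with $W\in K^{2\times m}$. The columns of $W$ are pairwise independent, since no nonzero vector of $\mathcal R(B)$ has $n$ zero entries. After a row operation over $K$, the first row of $W$ has no zeros. As $K$ is countable, the numbers $z_{1j}=W_{1j}/D_{jj}$ are algebraically independent over $K$ for almost all $D$. Theorem 3 then applies with $h=1$ and $\alpha_{1j}=W_{2j}/W_{1j}$.

In contrast, no finite bound holds for the general countable families of [1], even up to scale. Let $n<m<2n$, let $C$ be the cyclic shift, and consider the invertible diagonalizable matrices $T_t=(I_m+tC)^{-1}$ for $t=2,3,\dots$. For almost all $A$, the space $\mathcal R(A)$ has dimension $n$ and contains none of the $m$ eigenlines of $C$. Since $2n>m$, it contains some $y\ne0$ together with $Cy$, and these two vectors are independent. The signals defined by $Ax_t=y+tCy$ are pairwise non-proportional, and $T_tAx_t=y$ for every $t$.

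## IV. Conclusion and Future Work

We determined, for almost all $A$, the order of $\log L(A)$ for every $m$ from $n+1$ to $2n-2$, with the exact leading term at $m=n+1$. No choice of $A$ achieves a smaller order. Above $2n$ measurements, permutations behave like the much more general transformations of [1]. Below $2n$, what keeps the ambiguity under control is that all candidates take their entries from one small set.

The constant in the exponent for $c\ge2$ is not settled here. At $c=2$, our bounds leave $\log L(A)$ between about $n/4$ and $7n$. For row selection we proved the drop from factorial to exponential, but not a further decrease of the exponent in proportion to $1/(k-n)$. It would also be useful to turn the branching argument of Lemma 2 into an algorithm that lists all candidates from $n+2$ samples in exponential time.
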